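# Learning Near-Optimal Histograms from Almost-Linear Query Feedback on Every Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a histogram from the cardinalities of past range queries, so that it competes with the best $k$-bucket histogram on future queries. Range queries violate the usual conditions for sparse recovery, and the known efficient methods have an additive error that grows with the size of the relation. We give a polynomial-time algorithm, *PruneHist*, that removes this term for every one-dimensional workload and every data distribution. Up to polylogarithmic factors, it uses $k^{1+o(1)}$ feedback records and $k^{1+o(1)}$ buckets. Outside an $\epsilon$ fraction of the workload, its squared error is at most $1+\epsilon$ times that of the best $k$-bucket histogram, plus a tolerance that may be far below one record. In particular, if the data is a $k$-bucket histogram, it answers most queries exactly. The amount of feedback is almost optimal in $k$, and the exceptional fraction is unavoidable. We also show that our bound on the number of buckets fails in two dimensions, unless NP has randomized quasi-polynomial-time algorithms.

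## 1 Introduction

Query optimizers rely on histograms to estimate how many records satisfy a predicate. A *self-tuning* histogram [2, 3] is built without scanning the data. Its input is a list of *query feedback records* (QFRs), each consisting of a range and its observed cardinality.

Viswanathan, Jain, Laxman and Arasu [1] turned this task into a learning problem: given QFRs drawn from an unknown workload, compete with the $k$-bucket histogram of least expected error. They proposed two algorithms. EquiHist has a guarantee, but with an additive error $\epsilon M$, where $M$ is the size of the relation, and with a cost that depends on the narrowest optimal bucket. SpHist tries to find the right bucket boundaries by sparse recovery. They observed that range queries do not meet the conditions under which sparse recovery is known to work, and left its analysis open.

Later results [4, 5, 6] do not depend on bucket widths, but their error still scales with $M$. To see what this costs, suppose the data is exactly a $k$-bucket histogram. Exhaustive search over bucket boundaries then answers most queries exactly from a nearly linear number of QFRs. The additive bounds need $M^{\Omega(1)}$ QFRs to reach an error of one record. Dynamic programming does not close this gap, because each query couples two distant parts of the histogram.

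In this paper, we show that a polynomial-time algorithm can almost match exhaustive search on every workload. Our contributions are the following.

*1. Near-optimal learning:* PruneHist is $(1+\epsilon)$-competitive with the best $k$-bucket histogram outside an $\epsilon$ fraction of the workload. It needs an almost linear number of QFRs and buckets, with only polylogarithmic dependence on $M$ (Theorem 1).

*2. Fitting a given workload:* The same guarantee holds deterministically for any list of QFRs. The feedback may be inconsistent, and a small fraction of it may be arbitrarily wrong (Theorem 2).

*3. Lower bounds:* Any learner needs $\Omega(k/\epsilon)$ QFRs (Proposition 1). In two dimensions, learning is hard even with $k\cdot2^{\log^{1-\alpha}k}$ buckets and noiseless $k$-bucket data (Theorem 3).

Our guarantee is for a new algorithm, and we do not analyze SpHist itself. Like the least-squares algorithms of [1], PruneHist may output negative bucket heights. Its constants are large, and we report no experiments.

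**Outline:** Section 2 fixes notation. Section 3 presents the algorithm and the results. Section 4 discusses related work, and Section 5 concludes. The proofs are in the appendices.

## 2 Notation and Preliminaries

The attribute domain is $\{1,\dots,r\}$. A $K$-bucket histogram is a vector $h\in\mathbb R^r$ with at most $K$ constant pieces. Its *prefix function* is $G_h(x)=h_1+\dots+h_x$, for $0\le x\le r$.

A QFR is a triple of integers $e=(a_e,b_e,s_e)$ with $0\le a_e<b_e\le r$ and $0\le s_e\le M$. It reports cardinality $s_e$ for the range $(a_e,b_e]$. It has two *ends*, located at $a_e$ and $b_e$. Ends of different QFRs are distinct objects, even when their locations coincide. The loss of $h$ on $e$ is
$$\ell(h;e)=\big(G_h(b_e)-G_h(a_e)-s_e\big)^2 .$$
We write $\log$ for the base-2 logarithm.

**Expanders:** In a multigraph, the volume $\mathrm{vol}(U)$ of a vertex set is its total degree, with loops counted twice. The graph is a *$\phi$-expander* if every $U$ with at most half the total volume has at least $\phi\,\mathrm{vol}(U)$ edges leaving it.

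**Fact 1 (Cheeger's inequality; see [12]).**

*(a) In a $\phi$-expander, every function $f$ on the vertices, with volume-weighted mean $\bar f$, satisfies*
$$\sum_{\text{edges }ab}(f(a)-f(b))^2\ge\frac{\phi^2}{2}\sum_v\mathrm{vol}(v)\,(f(v)-\bar f)^2 .$$

*(b) Given a connected multigraph and $\kappa\in(0,1)$, spectral partitioning runs in deterministic polynomial time and has one of two outcomes. It either finds a nonempty $U$ with at most half the volume and at most $\kappa\,\mathrm{vol}(U)$ leaving edges, or certifies that the graph is a $\kappa^2/8$-expander.*

**Uniform convergence:** We use the following form of the Vapnik–Chervonenkis theorem.

**Fact 2 ([13]).** *For a family of events of VC dimension $v$, a sample of size $O(\epsilon^{-2}(v+\log(1/\beta)))$ estimates all their probabilities within $\epsilon$, with probability at least $1-\beta$.*

The events $\{e:\ell(h;e)>t\}$, over all $t$ and all $K$-bucket $h$, have VC dimension $O(K\log 2r)$. Indeed, there are $(2r)^{O(K)}$ bucket layouts, and for a fixed layout each event is a union of two halfspaces in $\mathbb R^{K+1}$. The same bound holds for rectangular buckets and queries in two dimensions.

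## 3 Method

We first state the learning problem and our main result. We then describe the algorithm, and finally turn to two dimensions.

### 3.1 Problem Formulation

Let $\mathcal D$ be an arbitrary distribution over QFRs. The cardinalities need not come from a single database. Let $\mathcal C_k$ be the set of $k$-bucket histograms with $|G_h|\le M$. It contains every nonnegative $k$-bucket histogram with at most $M$ records. Define
$$F(h)=\mathbb E_{e\sim\mathcal D}\,\ell(h;e),\qquad \mathrm{OPT}_k=\min_{h\in\mathcal C_k}F(h).$$
This is the problem of [1], with the squared loss used by both of its algorithms and with no minimum bucket width.

A learner cannot control its error on queries that are too rare to be observed. We therefore measure its loss with the worst $\epsilon$ fraction of the workload removed:
$$F_\epsilon(h)=\int_0^\infty\big(\Pr[\ell(h;e)>t]-\epsilon\big)_+\,dt .$$

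**Theorem 1.** *Let $\epsilon,\tau,\beta\in(0,1/2]$ and $L=\epsilon^{-1}\log\frac{krM}{\tau\beta}$. There is a sample size*
$$N=k\cdot 2^{O(\sqrt{\log k\,\log L})}\cdot L^{O(1)}$$
*for which the following holds for every $\mathcal D$. Given $N$ independent QFRs from $\mathcal D$, PruneHist runs in time polynomial in $N$ and outputs a histogram $\hat h$ with at most $N$ buckets. With probability at least $1-\beta$,*
$$F_\epsilon(\hat h)\le(1+\epsilon)\,\mathrm{OPT}_k+\tau^2 .$$

See Appendix A.6 for the proof. Two features of the bound deserve comment.

- If $L$ is polylogarithmic in $k$, then $N=k\cdot2^{O(\sqrt{\log k\log\log k})}$. In general, $N\le k^{1+\eta}L^{O(1/\eta)}$ for every $\eta\in(0,1)$.
- The tolerance $\tau$ is measured in records, and the cost is polylogarithmic in $M/\tau$. This is what makes exact answers possible.

**Corollary 1.** *If the data is a $k$-bucket histogram and $\tau^2=\epsilon/4$, then with probability at least $1-\beta$ the rounded estimates of $\hat h$ are exact on a $1-2\epsilon$ fraction of the workload.*

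This follows because $\mathrm{OPT}_k=0$ and $F_\epsilon(\hat h)\ge\frac14(\Pr[\ell(\hat h;e)\ge\frac14]-\epsilon)$. The next result shows that the sample size is almost optimal in $k$.

**Proposition 1.** *Let $k$ be even, let $k$ divide $M$, and let $\epsilon\le1/8$. For every learner that uses at most $k/(32\epsilon)$ QFRs, there are $k$-bucket data and a workload on which $\mathbb E\,F_\epsilon(\hat h)\ge\epsilon(M/k)^2$.*

See Appendix B.1. Since $F\ge F_\epsilon$, the untrimmed loss after $N\ge k$ QFRs can be $\Omega(M^2/(kN))$ even when $\mathrm{OPT}_k=0$. Thus Theorem 1 cannot hold with $F$ in place of $F_\epsilon$.

### 3.2 Pruning Approach

Cut the domain into $m\gg k$ cells with about equally many ends. The optimal prefix function is affine on all but $k$ cells. We therefore face a linear regression with two unknowns per cell, in which an unknown $O(k/m)$ fraction of the equations may be wrong by about $M$. The design can be arbitrarily ill-conditioned.

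PruneHist repairs the design in three stages. First, it refines the cells, views the QFRs as edges between sub-cells, and cuts this graph into expanders. An affine function is nearly constant on a sub-cell, and as a result each component contributes at most one ill-conditioned direction. Second, it handles small components recursively, so that few such directions remain. Third, it discards QFRs until no small set controls either these directions or the residual. We prove that ridge regression on what remains is near-optimal despite the wrong equations.

The algorithm takes an integer $J$, which bounds the recursion depth, and sets $D=\lfloor N^{1/J}\rfloor+1$. Its other parameters $m,q,\kappa,\gamma,\rho,\lambda$ are fixed in Appendix A.1.

**Splitting:** To *$q$-split* an interval containing $\mu$ ends, take for each $j=1,\dots,q$ the first point at which the running count of ends reaches $j\mu/q$. These points and the gaps around them form at most $3q$ intervals. Each is a single point or contains fewer than $\mu/q$ ends.

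**Blocks:** A *block* consists of $n$ QFRs and disjoint intervals, called *cells*, that cover their ends. Let $\mu(I)$ be the initial number of ends in cell $I$; cells with $\mu(I)=0$ are dropped. Each cell is $q$-split into *sub-cells*. The values $n$ and $\mu(I)$, and the sub-cells, stay fixed while the block is processed.

The algorithm maintains a shrinking set $E$ of the block's QFRs. We view $E$ as a multigraph on the sub-cells that contain its ends. Each cell also has a *window*: an integer interval, initially the whole cell, that contains all ends of $E$ in that cell. The *outer thirds* of a window $[x,x']$ are the closed real intervals of length $(x'-x)/3$ at its two extremes.

**Regression:** Let $V_E$ be the space of functions on the ends of $E$ that are affine in the location within each cell. Norms are Euclidean and taken over $E$ or its ends. A subscript $Z$ restricts a norm to the QFRs in $Z$, or to their ends. Writing $u(a_e),u(b_e)$ for the values of $u$ at the ends of $e$, define
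$$(\nabla u)_e=u(b_e)-u(a_e),\qquad (Au)_e=\big((\nabla u)_e,\ \lambda u(a_e),\ \lambda u(b_e)\big),\qquad y_e=(s_e,0,0).$$
Let $\hat w\in V_E$ minimize $\|y-Aw\|$, and let $z=y-A\hat w$ be the residual.

**Scores:** Suppose $E$ has $d$ components. For a function $u$ on the ends, define $\Gamma u\in\mathbb R^d$ by
$$(\Gamma u)_C=\mathrm{vol}(C)^{-1/2}\sum_{\text{ends in }C}u .$$
The map $A$ is injective. Hence each $\xi\in\mathbb R^d$ determines a unique $v_\xi\in V_E$ with
$$\langle Av_\xi,Au\rangle=\langle\xi,\Gamma u\rangle\quad\text{for all }u\in V_E. \tag{1}$$
Let $Q_e$ be the positive semidefinite matrix with $\xi^TQ_e\xi=\|(Av_\xi)_e\|^2$. Put
$$S=\sum_{e\in E}Q_e,\qquad T=\mathrm{Id}+S,\qquad \sigma(Z)=\sum_{e\in Z}\mathrm{tr}(T^{-1}Q_e).$$
The score $\sigma(Z)$ measures the leverage of $Z$ on the ill-conditioned directions.

> **Algorithm 1: PruneHist**
>
> **Input:** $N$ QFRs. **Parameters:** $k,\epsilon,\tau,J$.
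>
> Form the root block from all QFRs, with cells given by an $m$-split of $[0,r]$. Process each block by repeatedly applying the first applicable rule, until none applies.
>
> 1. If an outer third of the nonempty window of a cell $I$ has fewer than $\kappa\mu(I)$ ends of $E$, discard the QFRs with an end there. Remove the integer points of that third from the window.
> 2. If Fact 1(b) finds a set $U$ in some component, discard the QFRs leaving $U$.
> 3. If a component has at most $n/D$ QFRs, move it from $E$ to a new child block, whose cells are the sub-cells of that component.
> 4. If some $Z\subseteq E$ with $|Z|\le\rho n$ has $\|z\|_Z^2>\gamma\|z\|^2$, discard $Z$.
> 5. If some $Z\subseteq E$ with $|Z|\le\rho n$ has $\sigma(Z)>\gamma$, discard $Z$.
>
> When a block stops, set $\hat G=\hat w$, extended affinely, on each sub-cell that contains an end of $E$. Set $\hat G=0$ wherever no block defines it.
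>
> **Output:** $\hat h_x=\hat G(x)-\hat G(x-1)$.

Rules 4 and 5 are checked by sorting. A sub-cell passed to a child has no ends left in its parent, so $\hat G$ is well defined.

**Theorem 2.** *Let $\epsilon,\tau\in(0,1/2]$, $1\le J\le\log N$ and $L_0=\epsilon^{-1}\log(NrM/\tau)$. There is a $\delta_0\ge N^{-4/J}L_0^{-O(1)}$ with the following property. On any $N$ QFRs, PruneHist runs in deterministic polynomial time and outputs $\hat h$ with at most $kN^{4/J}L_0^{O(J)}$ buckets. For every $h\in\mathcal C_k$ and every set $Y$ of at most $\delta_0N$ QFRs, there is a set $X$ of at most $\epsilon N$ QFRs such that*
$$\sum_{e\notin X}\ell(\hat h;e)\le(1+\epsilon)\sum_{e\notin Y}\ell(h;e)+\tau^2N .$$

See Appendices A.1–A.5 for the proof. The set $Y$ can represent stale feedback, for example after database updates.

### 3.3 Multi-dimensional Histograms

In two dimensions, buckets and queries are rectangles in $\{1,\dots,r\}^2$. A query now involves four values of the prefix function, so the QFRs no longer form a graph. This changes the complexity of the problem.

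**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. For every $\alpha\in(0,1)$ there is a constant $C_0$ such that no randomized algorithm solves the following problem in time $2^{\mathrm{polylog}\,k}$ with probability at least $0.9$.*

*The data is a two-dimensional $k$-bucket histogram with nonnegative integer heights, and $r,M\le2^{\log^{C_0}k}$. Given exact QFRs sampled from a workload, output a histogram with at most $k\cdot2^{\log^{1-\alpha}k}$ buckets whose error is at most $1$ on all but a $\log^{-C_0}k$ fraction of the workload. Negative heights are allowed in the output.*

See Appendix B.2. In one dimension, Theorem 1 solves the same problem with $k\cdot2^{O(\sqrt{\log k\log\log k})}$ buckets. Any $\alpha<1/2$ therefore separates the two cases.

## 4 Related Work

The problem we study is from [1]. Hu et al. [4] proved that selectivity functions are learnable to additive error. Agarwal et al. [5] fit a distribution on $O(\delta^{-2})$ points to additive selectivity error $\delta$. They also proved NP-hardness for a fixed number of points in the plane, and conditional lower bounds for relative approximation. Theorem 3 differs in allowing signed histograms, many extra buckets and a fraction of wrong answers simultaneously. Shen, Panigrahi and Roy [6] showed that maximum entropy has total squared selectivity error $O(\log r)$ on a static database. Measured in records, the error in each of these upper bounds is proportional to $M$.

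When the data is available, optimal or approximately optimal histograms are known for point queries [7], for hierarchical ranges [8], and for the workload of all ranges [9]. Prefix queries reduce to segmented regression [10]. We know of no earlier polynomial-time guarantee like Theorem 2 for arbitrary range workloads, even with access to the data.

Kelner et al. [11] solve sparse regression for known Gaussian designs with few small eigenvalues. Their time or sample size is exponential in the sparsity. We make no spectral assumption, and instead create such a structure by refining the cells.

Our proofs borrow several ideas. Rule 2 is the standard expander decomposition [14], and Lemma 3 adapts expander pruning [15]. Using a Poincaré inequality at a scale of bounded growth to limit the dimension of a function space follows Colding and Minicozzi [16] and Kleiner [17]. Volume potentials for outlier removal appear in [18]. Theorem 3 combines the linear encoding of Label Cover from [19] with real-valued versions of the multilinearity test [21] and the sum-check protocol [22]. Khot and Ponnuswami [23] used a similar route over $\mathbb F_2$. Guruswami and Raghavendra [24] proved constant-gap hardness for sparse real equations.

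## 5 Conclusions

On every one-dimensional workload, almost-linear feedback suffices to compete efficiently with the best $k$-bucket histogram on most queries. No restricted isometry property or minimum bucket width is needed. In two dimensions the same bound is unattainable under a standard complexity assumption.

It remains open whether the one-dimensional overhead can be made polylogarithmic, and whether the output can be made nonnegative. Theorem 3 also leaves open whether two dimensions require $k^{1+\Omega(1)}$ buckets.

## Appendix A: Proofs for the Pruning Approach

### A.1 Parameters

In the setting of Theorem 2, define the following, in order:
$$H=\lceil2\log(2Nr)\rceil,\qquad \epsilon'=\frac{\epsilon}{5J},\qquad \kappa=\frac{\epsilon'}{2H},\qquad \phi=\frac{\kappa^2}{8},\qquad \kappa'=\frac{\kappa\phi}{40H},$$
$$q=\Big\lceil\frac{5184}{\kappa'\phi^2}\Big\rceil,\qquad c=\frac{110}{\kappa\phi},\qquad \gamma=\Big(\frac{\epsilon}{150c}\Big)^2,\qquad \lambda=\frac{\tau}{2M},\qquad x_0=\frac{\gamma^2}{64c^2D^3},$$
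$$R=\Big\lceil1+\frac1\gamma\ln\frac{3NM^2}{\lambda^2}+\Big(1+\frac1{x_0}\Big)\Big(1+\frac{2D}{\gamma}\ln(1+\lambda^{-2})\Big)\Big\rceil,$$
$$\rho=\frac{\epsilon'}{R},\qquad \delta=\frac{\rho\kappa\phi}{50},\qquad \delta_0=\epsilon'\delta,\qquad m=\Big\lceil\frac{2k}{\delta_0}\Big\rceil .$$
Then $q\le L_0^{O(1)}$ and $1/\delta_0\le D^4L_0^{O(1)}$. Since $\rho\le x_0$, we also have
$$\sqrt{\rho D}\le\frac1{8c}. \tag{2}$$
Removing an outer third shrinks the length of a window by a factor of at least $3/2$, or empties a one-point window. So each window shrinks at most $H$ times.

Throughout A.2–A.4 we fix a block with $n$ QFRs.

### A.2 A Poincaré Inequality

Call a set of QFRs, with windows containing its ends, *$(\phi_1,\kappa_1)$-regular* if two conditions hold:

- each component is a $\phi_1$-expander;
- for each cell $I$ with a nonempty window, both outer thirds contain at least $\kappa_1\mu(I)$ ends.

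**Lemma 1.** *If $E$ is $(\phi_1,\kappa_1)$-regular, $\phi_1\le 1$ and $q\ge324/(\kappa_1\phi_1^2)$, then every $u\in V_E$ satisfies*
$$\|u\|\le2\|\Gamma u\|+\frac3{\phi_1}\|\nabla u\| .$$

*Proof.* Let $\Lambda_I$ be the maximum of $|u|$ on the window of $I$, with $u$ extended affinely. It is attained at an endpoint, and $|u|\ge\Lambda_I/3$ on the outer third at that endpoint. Hence
$$\|u\|^2\ge\frac{\kappa_1}{9}\sum_I\mu(I)\Lambda_I^2 . \tag{3}$$

Let $\bar u$ replace $u$ by its average over the ends in each sub-cell. Since $u$ is monotone on a window, its oscillations on the sub-cells of $I$, within the window, sum to at most $2\Lambda_I$. A sub-cell with nonzero oscillation $o$ has at most $\mu(I)/q$ ends, and the variance of $u$ on it is at most $o^2/4$. Therefore
$$\|u-\bar u\|^2\le\sum_I\frac{\mu(I)\Lambda_I^2}{q}\le\frac{9}{\kappa_1q}\|u\|^2\le\frac{\phi_1^2}{36}\|u\|^2 .$$

Let $\Pi u$ replace $u$ by its average on each component, so that $\|\Pi u\|=\|\Gamma u\|$. Fact 1(a) gives $\|\bar u-\Pi u\|\le(\sqrt2/\phi_1)\|\nabla\bar u\|$. Also $\|\nabla\bar u\|\le\|\nabla u\|+\sqrt2\|u-\bar u\|$. Thus
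$$\|u-\Pi u\|\le\frac{\sqrt2}{\phi_1}\|\nabla u\|+\frac3{\phi_1}\|u-\bar u\|\le\frac{\sqrt2}{\phi_1}\|\nabla u\|+\frac12\|u\| .$$
The lemma follows by the triangle inequality. ∎

Call a nonempty state $E$ *stable* if Rules 1–3 do not apply. A stable state is $(\phi,\kappa)$-regular. Each of its components has volume more than $2n/D$, so $d<D$. We record three estimates for stable states.

First, if $u$ is any function supported on the ends of at most $xn$ QFRs, Cauchy–Schwarz in each component gives
$$\|\Gamma u\|\le\sqrt{xD}\,\|u\| . \tag{4}$$
Second, (1) gives $\Gamma v_\xi=S\xi$. Since $\|\nabla v_\xi\|\le\|Av_\xi\|=\|S^{1/2}\xi\|$, Lemma 1 yields
$$\|v_\xi\|\le2\|S\xi\|+\frac3\phi\|S^{1/2}\xi\|\le c\,\|T\xi\| . \tag{5}$$
Third, the largest eigenvalue of a positive semidefinite matrix is at most its trace, so
$$\|Av_\xi\|_Z^2\le\sigma(Z)\,\xi^TT\xi . \tag{6}$$

### A.3 The Number of Discarded QFRs

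**Lemma 2.** *A block discards at most $3\epsilon'n$ QFRs.*

*Proof.* We bound the rules separately.

**Bound for Rule 1:** It discards at most $H\kappa\sum_I\mu(I)=\epsilon'n$ QFRs.

**Bound for Rule 2:** Charge $\kappa$ to every end in $U$. After a charge, an end is either removed or lies in a component of at most half the previous volume. Each of the $2n$ ends is therefore charged at most $H$ times. The total is at most $\epsilon'n$.

It remains to show that Rules 4 and 5 together apply at most $R$ times, since $R\rho n=\epsilon'n$.

**Bound for Rule 4:** The minimum $\|z\|^2$ is initially at most $NM^2$, and it never increases when QFRs are removed. Rule 4 multiplies it by at most $1-\gamma$. If it is nonzero, then some $s_e\ge1$, and that QFR contributes at least
$$\min_t\big[(s_e-t)^2+\lambda^2t^2/2\big]\ge\lambda^2/3 .$$
Hence Rule 4 applies at most $1+\gamma^{-1}\ln(3NM^2/\lambda^2)$ times.

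**Bound for Rule 5:** By (1), $\|Av_\xi\|^2\le\|\xi\|\|v_\xi\|\le\|\xi\|\|Av_\xi\|/\lambda$. So $0\preceq S\preceq\lambda^{-2}\mathrm{Id}$, and in every stable state
$$0\le\ln\det T\le D\ln(1+\lambda^{-2}). \tag{7}$$
Let $E\supset E'$ be the states at two consecutive applications of Rule 5. Both are stable. Use primes for the objects defined from $E'$. We claim that
$$|E\setminus E'|\le x_0n\quad\Longrightarrow\quad\ln\det T'\ge\ln\det T+\gamma/2 . \tag{8}$$
The hypothesis of (8) fails at most $1/x_0$ times. Together with (7), the claim therefore bounds the number of applications by the product in the definition of $R$.

To prove (8), give $V_{E'}$ the norm $\|Au\|_{E'}$, and let $\mathcal H$ be the orthogonal sum $V_{E'}\oplus\mathbb R^d$. For $u\in V_{E'}$, let $\tilde\Gamma u$ be $\Gamma$ applied to the extension of $u$ by zero. Define
$$\Psi:\mathbb R^d\to\mathcal H,\quad\Psi\xi=(v_\xi|_{E'},\,\xi),\qquad\qquad\Phi:\mathcal H\to\mathbb R^d,\quad\Phi(u,t)=\tilde\Gamma u+t .$$
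Cauchy–Binet and Cauchy–Schwarz give
$$\det(\Phi\Psi)^2\le\det(\Phi\Phi^*)\det(\Psi^*\Psi).$$
We estimate the three determinants.

- We have $\Phi\Psi\xi=T\xi-\Gamma(v_\xi\mathbf 1_{E\setminus E'})$. By (4) and (5), the last term has norm at most $c\sqrt{x_0D}\,\|T\xi\|=\frac{\gamma}{8D}\|T\xi\|$. Hence $|\det(\Phi\Psi)|\ge(1-\frac{\gamma}{8D})^d\det T\ge e^{-\gamma/4}\det T$.
- The components of $E'$ inside a component $C$ of $E$ have total volume at most $\mathrm{vol}(C)$. So Cauchy–Schwarz gives $\|\tilde\Gamma u\|\le\|\Gamma'u\|$. Hence $\det(\Phi\Phi^*)=\det(\mathrm{Id}+\tilde\Gamma^*\tilde\Gamma)\le\det(\mathrm{Id}+\Gamma'^*\Gamma')=\det T'$. The last equality uses $\Gamma'\Gamma'^*=S'$, which follows from (1).
- Let $Z$ be the set discarded from $E$. Then $\Psi^*\Psi\preceq T-\sum_{e\in Z}Q_e$. Hence $\det(\Psi^*\Psi)\le e^{-\sigma(Z)}\det T\le e^{-\gamma}\det T$.

Combining them gives $e^{-\gamma/2}(\det T)^2\le e^{-\gamma}\det T\det T'$, which is (8). ∎

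### A.4 Robustness of the Final State

Let $E$ be the final state of the block, and assume it is nonempty. Fix any $B\subseteq E$ with $|B|\le\delta n$. The algorithm does not know $B$. We first show that Lemma 1 survives on most cells when $B$ is ignored.

**Lemma 3.** *There are a family of "intact" cells and a set $B'$, with $B\subseteq B'\subseteq E$ and $|B'|\le\rho n$, such that every QFR in $E\setminus B'$ has both ends in intact cells. Moreover, for $u\in V_E$, let $u^\circ$ equal $u$ on the intact cells and $0$ elsewhere. Then*
$$\|u^\circ\|\le c\,\big(\|\Gamma u^\circ\|+\|\nabla u\|_{E\setminus B}\big). \tag{9}$$

*Proof.* In this proof $\mathrm{vol}$ always refers to $E$. Start with $P=E\setminus B$, the final windows, and an empty vertex set $W$. Apply the following steps while either is possible.

- **(a)** Apply Rule 1 to $P$, with $\kappa'$ in place of $\kappa$.
- **(b)** Take a component $C$ of $E$ and a nonempty $U\subseteq C\setminus W$ with $\mathrm{vol}(U)\le\mathrm{vol}(C\setminus W)/2$, such that fewer than $\frac\phi4\mathrm{vol}(U)$ edges of $P$ leave $U$. Add $U$ to $W$, and delete all its incident edges from $P$.

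**Bound on the deletions:** At any time, let $f=|E\setminus P|$. Let $t$ be $|B|$ plus the number of edges deleted by (a). Call a cell $I$ *damaged* if at least $\kappa\mu(I)/2$ of its ends belong to $E\setminus P$. Then
$$\sum_{I\text{ damaged}}\mu(I)\le4f/\kappa . \tag{10}$$
Since $E$ is $(\phi,\kappa)$-regular and $\kappa'\le\kappa/2$, a cell is already damaged when (a) first applies to it. Hence
$$t\le|B|+4H\kappa'f/\kappa=|B|+\phi f/10 .$$

We show by induction that $\mathrm{vol}(W\cap C)\le\mathrm{vol}(C)/3$ for every $C$. If this holds before a step, then $\mathrm{vol}(W\cap C)\le\frac23\mathrm{vol}(C)$ after it. By expansion, at least $\frac\phi2\mathrm{vol}(W)$ edges of $E$ then leave $W$. Each such edge is either counted by $t$, or was an edge of $P$ leaving some $U$ when that $U$ was added. So
$$\tfrac\phi2\mathrm{vol}(W)\le t+\tfrac\phi4\mathrm{vol}(W),\qquad\text{that is,}\qquad\mathrm{vol}(W)\le4t/\phi .$$
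Consequently $f\le t+\mathrm{vol}(W)\le5t/\phi\le5|B|/\phi+f/2$. This gives
$$f\le10|B|/\phi\le\rho\kappa n/5,\qquad t\le2|B|,\qquad\mathrm{vol}(W)\le\rho n .$$
By (2) and $\mathrm{vol}(C)>2n/D$, the last bound completes the induction.

When the process ends, call the undamaged cells intact. Let $B'$ consist of $E\setminus P$ and all QFRs of $E$ with an end in a damaged cell. By (10), $|B'|\le5f/\kappa\le\rho n$.

**Proof of (9):** Each $C$ keeps at least half its ends in $P$, because $2f\le n/D$. Since (b) no longer applies, each $C\setminus W$ is a single component of $P$ and a $\phi/4$-expander. Thus $P$ is $(\phi/4,\kappa')$-regular. Apply Lemma 1 to $P$, and then change the normalizing volumes from those of $P$ to those of $E$. This costs a factor of at most $\sqrt2$ and gives
$$\|u\|_P\le3\|\Gamma(u\mathbf 1_P)\|+\frac{12}\phi\|\nabla u\|_P . \tag{11}$$

An intact cell keeps its window. If that window is nonempty, each outer third keeps at least $\kappa\mu(I)/2$ ends. The argument for (3) therefore gives
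$$\|u^\circ\|^2\le\sum_{I\text{ intact}}\mu(I)\Lambda_I^2\le\frac{18}\kappa\|u\|_P^2 . \tag{12}$$
So $u\mathbf 1_P-u^\circ$ has norm at most $6\kappa^{-1/2}\|u\|_P$. It is supported on the ends of $B'$. By (4) and (2),
$$3\|\Gamma(u\mathbf 1_P-u^\circ)\|\le18\sqrt{\rho D/\kappa}\,\|u\|_P\le\tfrac12\|u\|_P .$$
Now (11) yields $\|u\|_P\le6\|\Gamma u^\circ\|+(24/\phi)\|\nabla u\|_P$. Together with (12) and $P\subseteq E\setminus B$, this proves (9). ∎

The next lemma says that the fit on *all* of $E$ is nearly as good as the best fit that is allowed to ignore $B$.

**Lemma 4.** *Every $w\in V_E$ satisfies $\|z\|^2\le(1+\epsilon)\|y-Aw\|_{E\setminus B}^2$.*

*Proof.* Put $\nu=\|y-Aw\|_{E\setminus B}$, $u=w-\hat w$ and $a=\|Au\|_{E\setminus B}$. Then $a\le\|z\|+\nu$. We construct $\tilde u\in V_E$ that equals $u$ on the intact cells and has $\|A\tilde u\|\le14ca$.

**Construction of $\tilde u$:** Consider the linear map
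$$\xi\mapsto\xi+\Gamma v_\xi^\circ=T\xi-\Gamma(v_\xi-v_\xi^\circ).$$
By (4), (5) and (2), the last term has norm at most $\|T\xi\|/8$. So the map is invertible, and we can choose $\xi$ with $\xi+\Gamma v_\xi^\circ=\Gamma u^\circ$. Set
$$v=v_\xi,\qquad p=(u-v)^\circ,\qquad\tilde u=v+p,\qquad t=(\xi^TT\xi)^{1/2}.$$
Then $\Gamma p=\xi$ and $t^2=\|Av\|^2+\|\xi\|^2$. Also $\tilde u=u$ on the intact cells, so $A\tilde u=Au$ outside $B'$.

**Bound on $A\tilde u$:** Applying (9) to $u-v$ gives $\|p\|\le c(a+2t)$. Since $\|Ap\|\le2\|p\|$,
$$\|A\tilde u\|\le2ca+5ct .$$
By (1), $\langle Av,Ap\rangle=\|\xi\|^2$, and hence $t^2=\langle Av,A\tilde u\rangle$. Split this inner product between $E\setminus B'$ and $B'$. Rule 5 does not apply, so $\sigma(B')\le\gamma$, and (6) gives
$$t^2\le ta+\sqrt\gamma\,t\,\|A\tilde u\| .$$
Therefore $\|A\tilde u\|\le7ca+5c\sqrt\gamma\,\|A\tilde u\|$. Since $5c\sqrt\gamma\le1/2$, we obtain $\|A\tilde u\|\le14ca$.

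**Bound on $z$:** The least-squares residual $z$ is orthogonal to $A\tilde u$. Outside $B'$ we have $z-A\tilde u=y-Aw$. Rule 4 does not apply, so $\|z\|_{B'}\le\sqrt\gamma\|z\|$. Hence
$$\|z\|^2=\langle z,z-A\tilde u\rangle\le\|z\|\,\nu+\sqrt\gamma\,\|z\|\,\big(\|z\|+14ca\big).$$
It follows that
$$\|z\|\le\nu+15c\sqrt\gamma\,(\|z\|+\nu)=\nu+\frac\epsilon{10}(\|z\|+\nu).$$
Finally, $\big(\frac{1+\epsilon/10}{1-\epsilon/10}\big)^2\le1+\epsilon$. ∎

### A.5 Proof of Theorem 2

**Size and time:** A child has at most a $1/D$ fraction of its parent's QFRs, and $D^J>N$. So there are at most $J$ generations of blocks. Blocks of the same generation have disjoint sets of QFRs.

The root has at most $3m$ cells, and each sub-cell is passed to at most one child. There are thus at most $6m(3q)^J$ sub-cells in total. Hence $\hat G$ is affine on each of $O(m(3q)^J)$ intervals that partition $[0,r]$. Each interval accounts for at most two buckets of $\hat h$. The number of buckets is $O(m(3q)^J)\le kN^{4/J}L_0^{O(J)}$.

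Every rule application removes a QFR from $E$ or shrinks a window, so there are polynomially many applications. Each takes polynomial time. In particular, the scores are rational. In a rational basis of $V_E$, with $A_e$ denoting the three rows of $e$, the Woodbury identity gives
$$\sigma(\{e\})=\mathrm{tr}\Big(A_e\big[(A^TA)^{-1}-(A^TA+\Gamma^T\Gamma)^{-1}\big]A_e^T\Big).$$

**Error:** Fix $h\in\mathcal C_k$ and $Y$. The function $G_h$ is affine on all but at most $k$ root cells. An exceptional cell is not a single point, so it has at most $2N/m$ ends. Let $B^*$ consist of $Y$ and all QFRs with an end in an exceptional cell. Then $|B^*|\le2\delta_0N$.

Let $w$ equal $0$ on the exceptional cells and $G_h$ elsewhere. It is affine on every cell of every block, and $|w|\le M$.

Call a block with $n$ QFRs *bad* if more than $\delta n$ of them lie in $B^*$. The bad blocks of one generation contain at most $|B^*|/\delta\le2\epsilon'N$ QFRs. Let $X$ consist of all discarded QFRs and all QFRs of bad blocks. By Lemma 2,
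$$|X|\le J(3\epsilon'+2\epsilon')N=\epsilon N .$$

Every QFR outside $X$ lies in the final set $E$ of a block that is not bad. For such a block, Lemma 4 with $B=E\cap B^*$ gives
$$\sum_{e\in E}\ell(\hat h;e)\le\|z\|^2\le(1+\epsilon)\sum_{e\in E\setminus B^*}\big(\ell(h;e)+2\lambda^2M^2\big).$$
The final sets are disjoint, and $(1+\epsilon)\cdot2\lambda^2M^2\le\tau^2$. Summing over these blocks proves the theorem. ∎

### A.6 Proof of Theorem 1

Take $J=16+\lceil\sqrt{\log k/\log L}\,\rceil$ and $N=\lceil kL^{C_1J}\rceil$, where $C_1$ is a large constant. This $N$ has the stated form. Run PruneHist with accuracy $\epsilon/2$, and let $K$ be the bucket bound of Theorem 2.

We have $k^{1/J}\le L^J$, so $N^{1/J}\le2L^{J+C_1}$. Also $L_0\le(C_1L)^{O(1)}$. Hence both
$$\epsilon^{-2}\big(K\log2r+\log(2/\beta)\big)\qquad\text{and}\qquad\delta_0^{-2}\log(2/\beta)$$
are at most $kL^{8C_1+O(J\log C_1)}$. Since $J\ge16$, a large enough $C_1$ makes $N$ exceed any required constant multiple of both. In particular, $K\le N$.

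Let $h^*$ attain $\mathrm{OPT}_k$, and write $\widehat{\Pr}$ for frequency in the sample. By Fact 2, with probability at least $1-\beta$, the following hold for all $t$:
$$\widehat{\Pr}[\ell(h^*;e)>t]\le\Pr[\ell(h^*;e)>t]+\delta_0/2,$$
$$\Pr[\ell(\hat h;e)>t]\le\widehat{\Pr}[\ell(\hat h;e)>t]+\epsilon/2 .$$

Let $Y$ consist of the $\lfloor\delta_0N\rfloor\ge\delta_0N/2$ QFRs on which $h^*$ has the largest loss. Integrating the first inequality over $t$ gives
$$\frac1N\sum_{e\notin Y}\ell(h^*;e)\le\mathrm{OPT}_k .$$
Let $X$ be the set from Theorem 2, so that $|X|\le\epsilon N/2$. The second inequality gives
$$F_\epsilon(\hat h)\le\int_0^\infty\big(\widehat{\Pr}[\ell(\hat h;e)>t]-\epsilon/2\big)_+dt\le\frac1N\sum_{e\notin X}\ell(\hat h;e)\le(1+\epsilon)\,\mathrm{OPT}_k+\tau^2 .\qquad∎$$

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Proposition 1

Let $r=k$. For each pair $\{2i-1,2i\}$, place $2M/k$ records on one of its two values, independently and uniformly at random. The workload asks each point query $2i-1$ with probability $16\epsilon/k$. With the remaining probability it asks for the whole domain.

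A given point query is absent from the sample with probability at least $1/2$. If it is absent, the learner's error on it is at least $M/k$ with probability at least $1/2$. The queries with such an error therefore have expected weight at least $2\epsilon$. By Jensen's inequality, $\mathbb E\,F_\epsilon(\hat h)\ge\epsilon(M/k)^2$. This bound then holds for some fixed choice of the data. ∎

### B.2 Proof of Theorem 3

Notation in this subsection is local. A Label Cover instance has a left-regular bipartite graph on $U\cup V$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$.

We use the following consequence of the PCP theorem and parallel repetition [20]. For instances of total size $n$ and $g=2^{\log^{1-\alpha/2}n}$, it is NP-hard under quasi-polynomial-time reductions to distinguish two cases. In a *yes* instance, some labeling satisfies all edges. In a *no* instance, every labeling satisfies at most a $1/g$ fraction.

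Call a number *moderate* if its absolute value is at most $2^{\mathrm{polylog}\,n}$. We build successive weighted systems of linear equations, with moderate integer coefficients and right-hand sides, that have two properties:

- **(Y)** For a yes instance, some moderate integer assignment satisfies all but $2/g$ of the weight.
- **(N)** For a no instance, every real assignment violates a $1/\mathrm{polylog}\,n$ fraction of the weight by more than $1$.

Multiplying all right-hand sides by a moderate integer multiplies the violation threshold by that integer. We call this *rescaling*.

**Step 1: Dense equations.** Use variables $\theta_{ui}$ and $\theta_{vj}$, indexed by vertices and labels. The *basic* equations are
$$\sum_j\theta_{vj}=1\quad(v\in V),\qquad\qquad\sum_{i\in\pi_{uv}^{-1}(j)}\theta_{ui}=\theta_{vj}\quad(uv\text{ an edge},\ j\in\Sigma).$$
Draw an equation as follows. With probability $1/2$, sum a uniformly random subset of the basic equations. Otherwise, include each $\theta_{ui}$ independently with probability $1/(g|U|)$, and require the included variables to sum to $0$. The indicator vector of a satisfying labeling violates this equation with probability at most $1/g$.

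Consider a no instance and any real $\theta$, and let $t=1/(4|\Sigma|^2)$. If a list has an entry larger than $t$ in absolute value, then a uniformly random subset sum exceeds $t/2$ in absolute value with probability at least $1/2$. So if some basic equation is violated by more than $t$, the drawn equation is violated by more than $t/2$ with probability at least $1/4$.

Otherwise, each $v$ has a label $j_v$ with $|\theta_{vj_v}|\ge3/(4|\Sigma|)$. Each edge $uv$ then has some $i\in\pi_{uv}^{-1}(j_v)$ with $|\theta_{ui}|>t$. Let $n_u$ count the labels $i$ with $|\theta_{ui}|>t$. Giving each $u$ a random such label satisfies, in expectation, at least a $|U|/\sum_un_u$ fraction of the edges. Hence $\sum_un_u\ge g|U|$.

Now generate the second kind of equation by sampling at rate $2/(g|U|)$ and then keeping each variable with probability $1/2$. This shows that it is violated by more than $t/2$ with probability at least $(1-e^{-2})/2$.

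In both cases the overall probability is at least $1/5$. Sample polynomially many equations and rescale. By Fact 2, with probability at least $0.99$ we obtain (Y), and (N) with fraction $1/6$.

**Step 2: Sparse equations.** Index the variables by $\{0,1\}^\nu$, with $\nu=O(\log n)$. Let $p=16\nu$ and $\Omega=\{0,\dots,p-1\}$. A tilde denotes multilinear extension.

Introduce variables $f(x)$ for $x\in\Omega^\nu$, with intended values $\tilde\theta(x)$. For each dense equation $\sum_za(z)\theta(z)=s$ and each $1\le j\le\nu$, introduce variables $\psi_j(x)$ for $x\in\Omega^j$. Their intended values are
$$\sum_{z\in\{0,1\}^{\nu-j}}\tilde a(x,z)\,\tilde\theta(x,z).$$
Put $\psi_0=s$. A *test* chooses a random dense equation and a uniform $x\in\Omega^\nu$. It consists of the following $O(\nu^2)$ equations.

- **(A)** The second differences of $f$ vanish along every axis-parallel line through $x$.
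- **(B)** For each $j$, the third differences of $\psi_j(x_{<j},\cdot)$ vanish, and $\psi_j(x_{<j},0)+\psi_j(x_{<j},1)=\psi_{j-1}(x_{<j})$.
- **(C)** $\psi_\nu(x)=\tilde a(x)f(x)$.

The new system is a random equation from a random test. The intended values give (Y).

For (N), say that a test *passes* if all its equations hold within $1$. Suppose that, on a no instance, some assignment passes with probability at least $1-1/(100\nu)$. We derive a contradiction, using the following observation.

> $(*)$ Suppose a function on $\Omega$ has third differences of absolute value at most $2$, and has absolute value $\Lambda\ge p^6$ somewhere. Then its absolute value is at least $\Lambda/p^3$ at all but two points.

Indeed, such a function is within $p^3/3$ of a quadratic. By Lagrange interpolation, a quadratic bounded by $b$ at three points of $\Omega$ is bounded by $3p^2b$ on $\Omega$. Three exceptions would give $\Lambda\le3\Lambda/p+p^5+p^3/3<\Lambda$.

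Call a line *bad* if some second difference of $f$ on it exceeds $1$ in absolute value. For $f$ defined on $\Omega^j$, let $b(f)$ be the sum, over the $j$ directions, of the fraction of bad lines. Set $\Lambda_0=p^6$ and $\Lambda_j=p^{3j+2}\Lambda_{j-1}$. These numbers are moderate for $j\le\nu$.

*Claim. If $j\le\nu$ and $b(f)\le(1-1/p)^j/16$, then some multilinear $P$ satisfies $|f-P|\le\Lambda_j$ outside a $4b(f)$ fraction of $\Omega^j$.*

We use induction on $j$; the case $j=0$ is trivial. Among the slices with $x_j$ fixed, take the two with the smallest values of $b$. Each value is at most $b(f)\,p/(p-1)$, and their sum is at most twice the average over slices. Apply the claim to both slices, and interpolate linearly in $x_j$ to obtain $P$.

Consider a point whose line in direction $j$ is not bad and whose projections to both slices are non-exceptional. On that line $f$ is within $p^2$ of an affine function, so $|f-P|\le p^2\Lambda_{j-1}$ at the point. Such points make up a fraction at least $1-8b(f)\ge1/2$.

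Now start from a point with $|f-P|>\Lambda_j$, and resample its coordinates one at a time. The endpoint is uniform. By $(*)$, the probability that the walk uses no bad line and still ends with $|f-P|\le p^2\Lambda_{j-1}$ is at most $2j/p\le1/8$. So the walk uses a bad line with probability more than $1/4$. From a uniform start, it uses one with probability at most $b(f)$. This proves the claim.

Our assignment has $b(f)\le1/100$, so the claim applies with $j=\nu$. Let $\theta$ be the restriction of $P$ to $\{0,1\}^\nu$. By rescaling the dense system in advance, we may assume that $\theta$ violates $1/6$ of it by more than $t_0$, for a moderate $t_0$ of our choice.

Fix such an equation, and let $\Delta_j$ be $\psi_j$ minus its intended value for $\theta$, so that $|\Delta_0|>t_0$. The intended values are quadratic in $x_j$. Thus, if (B) holds within $1$ at level $j$ and $|\Delta_{j-1}|\ge p^7$, then $(*)$ gives $|\Delta_j|\ge|\Delta_{j-1}|/p^4$ for all but two values of $x_j$.

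Choose $t_0>p^{4\nu+7}(1+\Lambda_\nu\max|\tilde a|)$, with the maximum over all dense equations and all of $\Omega^\nu$. Except with probability $1/8+4/100$, either (B) fails, or both $|\Delta_\nu(x)|>1+\Lambda_\nu|\tilde a(x)|$ and $|f(x)-P(x)|\le\Lambda_\nu$ hold. In the latter case (C) fails. The test therefore fails with probability more than $1/8$, a contradiction. This proves (N).

Each new equation has at most four terms. Evaluate its left side by a chain of $\mathrm{polylog}\,n$ additions and subtractions on fresh variables, and divide its weight equally along the chain. Errors grow by only a moderate factor along a chain. After rescaling, we obtain a system with (Y) and (N) whose equations all have the form
$$x-x'-x''=s,$$
with repeated variables allowed. Rescale so that the threshold in (N) is $8$. The numbers of variables and equations are bounded by some $n'$ with $n\le n'\le n^{O(\log\log n)}$.

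**Step 3: Rectangle queries.** Let $G(x,y)$ denote the count of $[1,x]\times[1,y]$, with $G=0$ when $x=0$ or $y=0$. Every integer function $G$ of this kind comes from a signed integer array. Put $N_0=\lceil gn'\rceil$. Divide both axes into $O(n')$ strips of width $10^4N_0^2$, and call a product of two strips a *tile*.

Give each variable $v$ its own strip index and the home tile $(v,v)$. Give each equation $x-x'-x''=s$ two fresh indices $i,i+1$. Its tiles $(i,i)$, $(i,i+1)$ and $(i+1,i)$ hold copies of $x$, $x'$ and $x''$. Writing $G[i,j]$ for the value of $G$ in tile $(i,j)$, associate eight relations with the equation. Two of them are
$$G[i,i]-G[i,i+1]-G[i+1,i]+G[i+1,i+1]=s,\qquad G[i+1,i+1]=0 .$$
The other six are, for each of the three tiles $(i',j')$ holding a copy of a variable $v$,
$$G[i',j']=G[v,j'],\qquad G[v,j']=G[v,v].$$
Once a coordinate is chosen in each strip on each axis, every relation specifies the count of one rectangle. Let $\mathcal D_0$ choose a random equation, a uniform one of its relations, and uniform independent coordinates. Draw $N_0$ QFRs from $\mathcal D_0$, and let the workload $\mathcal D$ be uniform on them.

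*Yes instances.* Let $G$ take the assigned value of each variable on its home tile, its copy tiles and its connecting tiles $(v,j')$. Let $G=0$ elsewhere. With probability at least $0.98$, only $O(n')$ sampled QFRs are violated, and no two sampled QFRs share a nonzero coordinate. Repair each violated QFR by changing $G$ at one of its corners.

Each nonzero tile and each repair contributes at most four nonzero entries to the array. Add a known moderate constant to every entry so that all entries become nonnegative, and adjust the cardinalities accordingly. We make the same adjustment for no instances. The resulting array is constant apart from $O(n')$ entries. So it is a $k$-bucket histogram for a known $k=\Theta(n')$, and it fits $\mathcal D$ exactly.

*No instances.* Take any histogram, subtract the added constant, and let $G$ be its prefix function. Choose one random coordinate per strip on each axis, and read an assignment from the home tiles. If all eight relations of an equation hold within $1$, then the equation holds within $8$. By (N), the histogram therefore errs by more than $1$ on a fraction $\eta\ge1/\mathrm{polylog}\,n$ of $\mathcal D_0$.

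Let $K=k\cdot2^{\log^{1-\alpha}k}$. Since $\log k=O(\log n\log\log n)$, we have $K\eta^{-2}\log2r=n'g^{o(1)}=o(N_0)$. By Fact 2, with probability at least $0.99$, every $K$-bucket histogram errs by more than $1$ on at least an $\eta/2$ fraction of $\mathcal D$.

Finally, choose $C_0$ so that $r,M\le2^{\log^{C_0}k}$ and $\log^{-C_0}k<\eta/2$. Run the supposed learner on $\mathcal D$ for its allotted time. Then check the size of its output, and its error on the $N_0$ QFRs. This distinguishes yes instances from no instances with probability more than $2/3$ in quasi-polynomial time, contrary to the assumption. ∎
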